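# The exact efficiency exponent of interior gradient methods with warm-started Armijo steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interior gradient methods for minimizing a convex function with Lipschitz gradient, when each Armijo search starts from $\gamma>1$ times the previous step size. Let $m$ be the Armijo parameter and let $\theta=\min\{1,\log(1/(1-m))/\log\gamma\}$. We prove an $O(k^{-\theta})$ estimate for every strongly convex proximal distance with an induced distance that is finite at a solution. We then show that $\theta$ is the exact worst-case exponent of the projected gradient method on the nonnegative orthant, and of the explicit methods of Auslender and Teboulle on the orthant, the semidefinite cone, and the simplex. Each exponent above $\theta$ fails in a fixed dimension, for objectives that depend on the number of iterations. If $\gamma(1-m)\le1$, the iterates converge under the usual conditions on the induced distance. If $\gamma(1-m)>1$, they can diverge for each of these methods.

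**Key words.** convex optimization, interior gradient algorithms, proximal distances, Armijo rule, lower complexity bounds

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

We are concerned with the problem

$$\text{(P)}\qquad f_*=\min\{f(x)\mid x\in Q\},$$

where $Q$ is closed and convex, $f$ is convex with $L$-Lipschitz gradient, and the optimal set $X_*$ is nonempty. Given a proximal distance $d$, an interior gradient method computes

$$x^k=u(\lambda_k\nabla f(x^{k-1}),x^{k-1}),\qquad u(v,x)=\operatorname{argmin}\{\langle v,z\rangle+d(z,x)\mid z\in Q\}.\tag{1.1}$$

When $L$ is unknown, one fixes $m\in(0,1)$ and reduces a trial value of $\lambda_k$ until

$$f(x^k)\le f(x^{k-1})+m\langle\nabla f(x^{k-1}),x^k-x^{k-1}\rangle.\tag{1.2}$$

This paper determines how fast the step sizes may grow before (1.2) ceases to guarantee the usual convergence properties, and how much is lost beyond that point.

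**1.1. Motivation and related works.** Auslender and Teboulle [1] analyzed (1.1)–(1.2) for a large class of distances. Their $O(k^{-1})$ estimate [1, Corollary 4.1] assumes that the step sizes are bounded above, and their search restarts from a fixed value at each iteration. Bounded trial steps also underlie the analyses of the projected gradient method in [3, 7] and of the exponentiated gradient method in [8]. The convergence of the iterates, on the other hand, is asserted in [1, Theorem 4.1(iv)] without any such bound.

A common alternative to restarting is to begin each search at $\gamma\lambda_{k-1}$, with $\gamma>1$; see, e.g., [11, 12, 15]. This is harmless if the acceptance test is the inequality of the descent lemma, as in [11, 12]. It is also harmless for the unconstrained Euclidean gradient method with $m\ge1/2$, because the distance to each solution is then nonincreasing; see, e.g., [14]. Neither argument covers (1.2) in the presence of constraints.

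Among negative results, the gradient method with exact line search is known to have nonconvergent runs [4, 5], and lower bounds are available for predetermined step sizes [9]. We know of no published work that identifies the admissible growth of the steps under (1.2), or the rate that holds when this growth is exceeded.

**1.2. Main contributions and summary of results.** Put

$$q=1-m,\qquad \theta=\min\left\{1,\frac{\log(1/q)}{\log\gamma}\right\}.\tag{1.3}$$

In section 2 we prove that $f(x^k)-f_*=O(k^{-\theta})$ whenever the induced distance is finite at a solution. We also prove convergence of the iterates when $\gamma q\le1$, for the class $\mathcal F_+(\overline C)$ of [1] with $d$ strongly convex.

The rest of the paper shows that both results are sharp for the four methods listed in section 3. These are the projected gradient method and the methods of [1, section 4.2.3, A, B, and D]. In section 4 we construct divergent runs whenever $\gamma q>1$. They show that [1, Theorem 4.1(iv)] needs an additional hypothesis. In section 5 we prove that no worst-case estimate $O(k^{-\theta'})$ with $\theta'>\theta$ can hold, even in a fixed dimension and from a fixed starting point. The examples exist for every backtracking factor, every initial step, and every $L>0$.

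Thus step doubling preserves the worst-case rate $O(k^{-1})$ of these methods exactly when $m\ge1/2$. With doubling and the customary value $m=10^{-4}$, their exponent is about $1.44\cdot10^{-4}$. With $m=1/2$ and $\gamma=4$ it is $1/2$, although these parameters are safe for the unconstrained gradient method.

**1.3. Notation.** The Lipschitz condition is $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ on $Q$, where $\|\cdot\|_*$ is the dual norm. The norm is arbitrary in section 2. Afterwards it is Euclidean, except on the simplex, where it is $\|\cdot\|_1$. The parameters $m,\beta\in(0,1)$, $\gamma>1$, and $s,L>0$ are fixed throughout.

## 2. A general efficiency estimate

Only two properties of the map $u$ are needed.

**Definition 2.1.** *Let $Q^\circ\subset Q$, let $u(v,\cdot)$ map $Q^\circ$ into itself for each $v$, and let $H:Q\times Q^\circ\to[0,+\infty]$. The pair $(u,H)$ is admissible if, for some $\sigma>0$, every $x^+=u(v,x)$ satisfies*

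$$H(z,x^+)+\langle v,x^+-z\rangle\le H(z,x)\quad\forall z\in Q,\tag{2.1}$$

$$\langle v,x-x^+\rangle\ge\sigma\|x-x^+\|^2.\tag{2.2}$$

*It is regular if, in addition, for each $z\in Q$ the function $H(z,\cdot)$ is finite and level bounded, and a bounded sequence $\{x^k\}\subset Q^\circ$ tends to $z$ if and only if $H(z,x^k)\to0$.*

In the setting of [1, section 4.2], take $Q=\overline C\cap\mathcal V$ and $Q^\circ=C\cap\mathcal V$. Then (2.1) is the inequality defining the induced distance $H$, and (2.2) is [1, Proposition 4.1(i)]. For the class $\mathcal F(C)$ one sets $H(z,\cdot)=+\infty$ when $z\notin C$. The class $\mathcal F_+(\overline C)$ gives regular pairs.

With $x^+=u(\lambda\nabla f(x),x)$, define the *slack*

$$S_f(x,\lambda)=f(x)-f(x^+)-m\langle\nabla f(x),x-x^+\rangle.$$

**Warm-started Armijo algorithm (WAA).** Choose $x^0\in Q^\circ$ and set $\lambda_0=s/\gamma$. For $k\ge1$, let $\lambda_k$ be the first of the numbers $\lambda=\gamma\lambda_{k-1}\beta^i$, $i=0,1,\dots$, for which $S_f(x^{k-1},\lambda)\ge0$. Define $x^k$ by (1.1).

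By (2.2) and the descent lemma, every $\lambda\le2\sigma q/L$ is accepted. Hence WAA is well defined, $\{f(x^k)\}$ is nonincreasing, and

$$\lambda_*:=\min\{s,2\beta\sigma q/L\}\le\lambda_k\le\gamma\lambda_{k-1}\quad\forall k\ge1.\tag{2.3}$$

In particular, $k$ iterations use $O(k)$ trials in total.

**Lemma 2.1.** *Let $(u,H)$ be admissible and let $H(z,x^0)<\infty$. Set $p=1/\theta$, $F_k=f(x^k)-f(z)$, and $H_k=H(z,x^k)$. Then*

$$H_k\le H_{k-1}+\frac{\lambda_k}{m}(qF_{k-1}-F_k).\tag{2.4}$$

*As long as $F_k\ge0$, the following quantity is nonincreasing, with the convention $0^0=1$:*

$$\Phi_k=F_k^{p-1}\Big(H_k+\frac{\lambda_kF_k}{pm}\Big).$$

*Proof.* Let $g=\nabla f(x^{k-1})$. Convexity, (1.2), and (2.1) give

$$\lambda_kF_{k-1}\le\lambda_k\langle g,x^{k-1}-x^k\rangle+\lambda_k\langle g,x^k-z\rangle\le\frac{\lambda_k}{m}(F_{k-1}-F_k)+H_{k-1}-H_k,$$

which is (2.4). Using (2.4), then $F_k\le F_{k-1}$ and Young's inequality, we get

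$$\begin{aligned}\Phi_k&\le F_k^{p-1}H_{k-1}+\frac{\lambda_k}{m}\Big(qF_{k-1}F_k^{p-1}-\frac{p-1}{p}F_k^p\Big)\\&\le F_{k-1}^{p-1}H_{k-1}+\frac{\lambda_kq^pF_{k-1}^p}{pm}.\end{aligned}$$

Since $\gamma q^p\le1$, the last expression is at most $\Phi_{k-1}$. □

**Theorem 2.1.** *Let $(u,H)$ be admissible, and let $z\in Q$ satisfy $f(z)\le f(x^0)$ and $H(z,x^0)<\infty$. In the notation of Lemma 2.1, WAA satisfies*

$$f(x^k)-f(z)\le\left(\frac{(2+pm)^2\,\Phi_0}{pm\,\lambda_*\,k}\right)^{\theta}\quad\forall k\ge1.$$

*Proof.* We may assume $F_k>0$. Let $\chi=1-m/2$ and $E_i=\chi^{-i}F_k$. Partition $\{1,\dots,k\}$ into the blocks

$$B_i=\{j\mid E_i\le F_j<E_i/\chi\},\qquad i\ge0.$$

Each block consists of consecutive indices. For $j\in B_i$, Lemma 2.1 yields

$$H_j\le\Phi_0E_i^{1-p},\qquad 1\le\frac{pm\,\Phi_0}{\lambda_*E_i^p}.$$

If $j-1$ and $j$ both lie in $B_i$, then $qF_{j-1}-F_j\le(q/\chi-1)E_i\le-mE_i/2$. By (2.4),

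$$H_j\le H_{j-1}-\lambda_*E_i/2.\tag{2.5}$$

Since $H\ge0$, it follows that $|B_i|\le(2+pm)\Phi_0/(\lambda_*E_i^p)$. Sum over $i$ and use

$$1-\chi^p\ge1-e^{-pm/2}\ge\frac{pm}{2+pm}.\qquad\square$$

**Theorem 2.2.** *If $(u,H)$ is regular and $\gamma q\le1$, then the sequence generated by WAA converges to a point of $X_*$.*

*Proof.* Here $p=1$. For each $z\in X_*$, the sequence $H(z,x^k)+\lambda_k(f(x^k)-f_*)/m$ is nonincreasing and nonnegative. Hence $\{x^k\}$ is bounded, and its limit points are optimal by Theorem 2.1.

We finish with an argument of Opial type. If $z,z'$ are limit points, then $H(z,x^k)-H(z',x^k)$ converges. Its limit is nonpositive, as seen along a subsequence tending to $z$, and nonnegative by symmetry. Thus $H(z',x^k)\to0$ along a subsequence tending to $z$, and so $z=z'$. □

*Remark* 2.1. Theorem 2.1 is uniform in $f$. For a single $f$ with $X_*$ bounded and a regular pair, one still has $f(x^k)-f_*=O(k^{-1})$, with a constant depending on $f$. Indeed, $\{x^k\}$ is bounded with optimal limit points, so regularity gives $M:=\sup_k\inf_{z\in X_*}H(z,x^k)<\infty$. By (2.5), $|B_i|\le1+2M/(\lambda_*E_i)$, and only $O(1+\log(F_0/F_k))$ blocks are nonempty. On the simplex, therefore, the objectives in section 5 must depend on the number of iterations.

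## 3. Step maps: Examples

**3.1. Four methods.** Our lower bounds concern the following cases.

**(E1) Projected gradient.** Here $Q=Q^\circ=\mathbb R^n_+$ and $d=H=\frac\sigma2\|z-x\|^2$.

**(E2) Regularized $\varphi$-divergences.** Here $Q=\mathbb R^n_+$, $r\in\{1,2\}$, $\sigma\ge\mu>0$, and

$$d(z,x)=\frac\sigma2\|z-x\|^2+\mu\sum_i x_i^r\Big(\frac{z_i}{x_i}-1-\log\frac{z_i}{x_i}\Big).$$

The case $r=2$ is the logarithmic-quadratic distance.

**(E3) Semidefinite constraints.** Here $Q=S^n_+$ and

$$d(z,x)=\frac\sigma2\|z-x\|^2+\operatorname{tr}(zx^{-1})-\log\det(zx^{-1})-n.$$

**(E4) Entropic mirror descent** [2]. Here $Q$ is the unit simplex and $u_i(v,x)=x_ie^{-v_i}/\sum_jx_je^{-v_j}$.

The pair in (E1) is regular by the usual projection inequality. Those in (E2) and (E4) are regular by [1, sections 3.2, 3.3, and 4.2.3]. For these three methods Theorem 2.1 applies with $z=x^*\in X_*$.

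In (E3) the pair is admissible, with $H=d$. For $z=x^*+(x^0-x^*)/k$ we have $H(z,x^0)=O(\log k)$ and $f(z)-f_*\le(f(x^0)-f_*)/k$. This gives the estimate $O((k^{-1}\log k)^\theta)$.

**3.2. Reduction to scalar steps.** We use three kinds of scalar maps $u:\mathbb R\times I\to I$. In each case, for $z\in\operatorname{int}I$, one has $u(v,t)=z$ if and only if $G(z,t)=-v$.

- (a) $I=[0,\infty)$, $G(z,t)=\sigma(z-t)$, and $u(v,t)=\max\{0,t-v/\sigma\}$. We put $\mu=0$.
- (b) $I=(0,\infty)$ and $G(z,t)=(z-t)(\sigma+\mu t^{r-1}/z)$, with $\mu>0$ and $r\in\{0,1,2\}$.
- (c) $I=(0,1)$ and $G(z,t)=\log\frac z{1-z}-\log\frac t{1-t}$. We put $\sigma=4$.

Applied coordinatewise on $I^n$, these maps satisfy (2.2). Cases (a) and (b) with $r=1,2$ are then (E1) and (E2). Case (b) with $r=0$ and $\mu=1$ is (E3), started at a diagonal matrix, for the objective $f(\operatorname{diag}x)$.

Case (c) is contained in (E4). Index the coordinates of the simplex by $\xi\in\{0,1\}^n$, and use the objective $f(\sum_\xi x_\xi\xi)$. A step of (E4) sends a product distribution to a product distribution, and it updates the marginals by (c). The slacks are the same, and the Lipschitz constant is multiplied by at most $n$. Our dimensions will not depend on $L$, so this factor is absorbed by replacing $L$ with $L/n$.

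It is therefore enough to construct examples for the coordinatewise maps (a)–(c).

**Lemma 3.1.** *In each of the cases* (a)–(c) *there are $K\ge\max\{1,1/\sigma\}$ and $\kappa:I\to(0,1]$ with the following properties.*

(i) *The map $u$ is continuous and nonincreasing in $v$, and $|u(v,t)-t|\le|v|/\sigma$. For $v>0$ and $z\in\operatorname{int}I$ there is $t>z$ with $u(v,t)=z$.*

(ii) *If $T\ge K$ and $0<t\le\frac12$, then $u(T,t)\le K/T$ and $u(-T,u(T,t))\ge t$.*

(iii) *Let $D_V=u(-V,\frac12)-\frac12$. If $V\ge K$, then $D_V\ge\frac14$. Moreover, starting from $\frac12+D_V$, successive steps $t\mapsto u(v_i,t)$ with $v_i\ge0$ and $\sum v_i\le V/K$ remain in*

$$Y_V=[\tfrac12+\tfrac12D_V,\ \tfrac12+D_V].$$

(iv) *If $t\ge\frac12$ and $0\le v\le1/K$, then*

$$K^{-1}\kappa(t)v\le t-u(v,t)\le K\kappa(t)v,\qquad\kappa(u(v,t))\le2\kappa(t).$$

*Proof.* Part (i) follows from the formulas. For its last assertion, note that $G(z,z)=0$ and that $G(z,t)\to-\infty$ as $t\to\sup I$. We check the other parts for all large $K$.

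(ii) Case (a) is immediate. In (c), $u(T,t)\le e^{-T}$ and $u(-T,u(T,t))=t$. In (b), the point $z=u(T,t)<t$ satisfies $T\le\sigma+\mu/z$, so $z\le2\mu/T$ when $T\ge2\sigma$. Also $z^r\le t^r$ implies $G(t,z)\le-G(z,t)=T$, whence $u(-T,z)\ge t$.

(iii) In (a) and (b), $V\le(\sigma+4\mu)D_V$, and the total displacement is at most $V/(K\sigma)$. In (c), the quantity $\log(t/(1-t))$ starts at $V$ and stays at least $V/2$. Hence $t\ge\frac34\ge\frac12+\frac12D_V$.

(iv) Let $z=u(v,t)$. In (a) and (b) take $\kappa=1$. For $v\le\sigma/4$ we have $z\ge t/2$, so $\sigma(t-z)\le v\le(\sigma+8\mu)(t-z)$. In (c) take $\kappa(t)=1-t$ and use

$$t-z=\frac{t(1-t)(1-e^{-v})}{1-t+te^{-v}},\qquad 1-z\le e^v(1-t).\qquad\square$$

## 4. Divergence of the iterates

Throughout this section $\gamma q>1$. We construct a run in which every first trial is accepted, while the error decreases only by a factor $\rho>1/\gamma$ per iteration. The required decrease comes from small coordinates, which are pushed toward the boundary in turn and then partly restored. One further coordinate can then move almost freely.

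**4.1. A smoothing lemma.** Smoothed maxima of affine functions are a standard source of lower bounds [6, 10]. The next lemma is a form of the interpolation theorem of Taylor, Hendrickx, and Glineur [13]. We include a proof because our family may be infinite.

Given a family of affine functions, say that its member $l$ *dominates at* $z$ if

$$l(z)\ge l'(z)+\frac1{2L}\|\nabla l-\nabla l'\|^2\quad\text{for every member }l'.$$

**Lemma 4.1.** *Consider a family of affine functions that has bounded gradients and is bounded above at some point. There is a convex function $f$ with $L$-Lipschitz gradient such that $f\ge l$ for every member $l$, and such that $f(z)=l(z)$ and $\nabla f(z)=\nabla l$ wherever $l$ dominates.*

*Proof.* Let $\psi=\sup_l(l+\|\nabla l\|^2/(2L))$, and take its Moreau envelope

$$f(z)=\min_{z'}\{\psi(z')+\tfrac L2\|z'-z\|^2\}.$$

This function is convex with $L$-Lipschitz gradient. Replacing $\psi$ by one of its terms gives $f\ge l$. If $l$ dominates at $z$, the choice $z'=z-\nabla l/L$ gives $f(z)\le l(z)$. Then $z$ minimizes $f-l$, so the gradients agree there. □

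**4.2. The cyclic construction.** Fix $\rho\in(1/\gamma,q)$ and set

$$\zeta=\sqrt\rho,\qquad\epsilon=\min\{\rho,(q-\rho)/10\}.$$

Note that $1-\zeta\ge(1-\rho)/2\ge5\epsilon$. Choose $n\ge2$ with $\zeta^{n-1}\le\epsilon$. Next choose $T\ge2K\zeta^{-n}$, and then an integer $W\ge0$ with

$$a:=T/(s\gamma^W)\le\epsilon L/12.$$

Put $\tau_j=s\gamma^{W+j}$ for $j\ge-W$. For $j\ge0$, put

$$a_j=a\zeta^j,\qquad\delta_j=\tfrac12\zeta^j,\qquad P_j=a_j\delta_j=\tfrac a2\rho^j,\qquad T_j=\tau_ja_j=T(\gamma\zeta)^j.$$

Then $\{T_j\}$ increases, and

$$\tau_jP_j=T_j\delta_j=\tfrac T2(\gamma\rho)^j\to\infty.\tag{4.1}$$

By Lemma 3.1(ii), $\delta_j':=u(T_j,\delta_j)\le K/T_j\le\delta_{j+n}$. The same lemma and the intermediate value theorem provide $b_j\in[0,a_j]$ such that

$$u(-\tau_jb_j,\delta'_{j-1})=\delta_{j+n-1}\qquad(j\ge1).$$

Set $b_0=0$ and $\delta_{-1}'=\delta_{n-1}$, so that this relation also holds for $j=0$.

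The variables are $z=(w,y)\in\mathbb R^n\times\mathbb R$, with the coordinates of $w$ indexed modulo $n$. For $j\ge0$, define $w^j$ by

$$w^j_{j-1}=\delta'_{j-1},\qquad w^j_i=\delta_i\quad(j\le i\le j+n-2).$$

For the last coordinate, take a finite or infinite sequence $y_0=y_1=\frac12,\ y_2,\dots$ in an interval $Y\subset\operatorname{int}I$. Whenever $y_{j+1}$ is defined, put $c_j=-G(y_{j+1},y_j)/\tau_j$. We require

$$|c_j|\le a_j,\qquad c_j(y_{j+1}-y_j)\ge-\epsilon P_j,\qquad c_j(y-y_j)\le\epsilon P_j\quad\forall y\in Y.\tag{4.2}$$

Set $z^j=(w^j,y_j)$, $z^*=(0,\frac12)$, and

$$l_j(w,y)=a_jw_j-b_jw_{j-1}+c_j(y-y_j)-3\epsilon P_j.$$

By construction,

$$z^{j+1}=u(\tau_j\nabla l_j,z^j).\tag{4.3}$$

Finally, we extend the run backward so that its first step is $s$. For $-W\le j<0$, set $l_j=l_0$. This function depends only on $w_0$. By Lemma 3.1(i), we can choose $z^{-1},\dots,z^{-W}$ satisfying (4.3). They differ from $z^0$ only in that coordinate, and $w^j_0>w_0^{j+1}$ for $j<0$.

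**Lemma 4.2.** *Assume* (4.2).

(i) *In the family $\{0,l_0,l_1,\dots\}$, the function $l_j$ dominates at $z^j$, and $0$ dominates at $z^*$.*

(ii) *Suppose that $f(z^j)=l_j(z^j)$ and $\nabla f(z^j)=\nabla l_j$. If $j\ge0$ and $f(z^{j+1})\le\rho P_j$, then $S_f(z^j,\tau_j)\ge\epsilon P_j$. If $j<0$ and $f(z^{j+1})=l_0(z^{j+1})$, then $S_f(z^j,\tau_j)=qa(w_0^j-w_0^{j+1})>0$.*

*Proof.* Let $j\ge0$. Since $b_j\delta_{j+n-1}\le\epsilon P_j$, we have

$$(1-4\epsilon)P_j\le l_j(z^j)\le P_j,\qquad l_j(z^{j+1})\ge-5\epsilon P_j.\tag{4.4}$$

Also,

$$l_j(w,y)\le-\epsilon P_j\quad\text{if }w\ge0,\ w_j\le\delta_{j+n},\ y\in Y.\tag{4.5}$$

This applies to $z^*$ and to every $z^i$ with $i>j$. For $0\le i<j$, all coordinates of $w^i$ are at most $\delta_i$, so $l_j(z^i)\le a_j\delta_i\le\zeta P_i$. Consequently,

$$l_i(z^i)-l_j(z^i)\ge\epsilon P_{\min\{i,j\}}\qquad(i,j\ge0,\ i\ne j).$$

Now $\|\nabla l_j\|\le\sqrt3a_j$, and the choice of $a$ gives

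$$\frac{\|g-g'\|^2}{2L}\le\frac{6a_j^2}{L}=\frac{12aP_j}{L}\le\epsilon P_j\quad\text{if }\|g\|,\|g'\|\le\sqrt3a_j.\tag{4.6}$$

Together with (4.4) and (4.5), these estimates prove (i) at $z^*$ and at $z^j$ for $j\ge0$. Increasing $w_0$ raises $l_0$ at least as much as any other member, which proves (i) for $j<0$.

For (ii), relation (4.3) gives

$$S_f(z^j,\tau_j)=q\,l_j(z^j)-f(z^{j+1})+m\,l_j(z^{j+1}).$$

For $j\ge0$, this is at least $(q-\rho-9\epsilon)P_j\ge\epsilon P_j$ by (4.4). For $j<0$, it equals the stated expression. □

**4.3. The divergence theorem.**

**Theorem 4.1.** *Let $\gamma(1-m)>1$. For each of* (E1)–(E4), *in a dimension depending only on $m$ and $\gamma$, there are a starting point and a convex function with $L$-Lipschitz gradient and $X_*\ne\emptyset$ for which WAA generates a bounded nonconvergent sequence. For* (E1)–(E3), *there is also such a problem for which $\|x^k\|\to\infty$.*

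*Proof.* For the first assertion, let $y_1,y_2,\dots$ alternate between $\frac12$ and $\frac34$, and take $Y=[\frac12,\frac34]$. For the second, in cases (a) and (b), let $y_j=j/2$ for $j\ge1$ and take $Y=[\frac12,\infty)$; then $c_j\le0$.

For both choices the numbers $G(y_{j+1},y_j)$ are bounded. By (4.1), we can choose $T$ so large that $(j+1)|c_j|\le\epsilon P_j$ for all $j$. This implies (4.2).

Apply Lemma 4.1 to $\{0,l_0,l_1,\dots\}$. By Lemma 4.2(i), the resulting function satisfies $f\ge0=f(z^*)$ and agrees with $l_j$ to first order at $z^j$. For $j\ge0$ we have $f(z^{j+1})\le P_{j+1}=\rho P_j$. By Lemma 4.2(ii), WAA started at $z^{-W}$ accepts every first trial. Hence $x^k=z^{k-W}$ for all $k$, and its last coordinate behaves as prescribed. □

*Remark* 4.1. For the logarithmic-quadratic distance, these runs meet the hypotheses of [1, Theorem 4.1(iv)(b)]. The pair lies in $\mathcal F_+(\overline C)$, the subgradient errors $\epsilon_k$ vanish, and $\sum\lambda_k=\infty$. The conclusions on boundedness and convergence stated there therefore fail for every $m\in(0,1)$.

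The recursion in that proof has the error term $\lambda_k(\alpha_k+\epsilon_k)$, where $\alpha_k=\langle g^{k-1},x^{k-1}-x^k\rangle$. The statement is correct if this whole term is assumed summable. That holds for bounded step sizes, so [1, Theorems 4.2 and 4.3] are not affected.

## 5. A matching lower bound

We now use the last long step of a finite cyclic run to move $y$ far from its optimal value, as measured by the proximal distance. An additional coordinate $t$ then forces the search to accept only short steps, so that the return is slow. In this section $N$ is the number of iterations, and all constants are independent of $N$.

**5.1. A coordinate that keeps the steps short.** Since $G(t,t)=0$, we have $\partial_1G=-\partial_2G>0$ at $(\frac12,\frac12)$. Choose $\eta,d_0>0$ such that $U=[\frac12-2d_0,\frac12+2d_0]\subset\operatorname{int}I$ and both $\partial_1G$ and $-\partial_2G$ lie in $[\eta,2\eta]$ on $U\times U$. Set

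$$\nu_0=L/(4\eta),\qquad\bar\lambda=16/\nu_0.$$

Every trial in the first $N$ iterations has the form $\lambda=s\gamma^{k-1}\beta^i$, with $1\le k\le N$ and $i\ge0$. For some constant $C_0\ge1$, at most $C_0N$ of these numbers have reciprocals in $[\nu_0/2,4\nu_0]$. Choose $\nu\in[\nu_0,2\nu_0]$ at distance at least $\nu_0/(4C_0N)$ from those reciprocals. Then all possible trials satisfy

$$|1-\lambda\nu|\ge\Delta:=1/(16C_0N).\tag{5.1}$$

Given $t_*\in[\frac12-d_0,\frac12]$, define $\phi$ by $\phi(t_*)=0$ and

$$\phi'(t)=-\nu G(t_*,t)\quad(t\in U),$$

with $\phi'$ extended continuously by constants outside $U$. Then $\nu\eta\le\phi''\le2\nu\eta\le L$ on $U$. In particular, $\phi$ is convex and nonnegative, and $\phi\ge\phi_0:=\nu_0\eta d_0^2/2$ outside $U$.

Let $t\in U$, $t^+=u(\lambda\phi'(t),t)$, and $e=|t-t_*|$. If $t^+\in U$, then

$$G(t^+,t)-G(t_*,t)=(\lambda\nu-1)\big(G(t_*,t)-G(t,t)\big).$$

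The mean value theorem gives

$$|t^+-t_*|\ge\tfrac12|1-\lambda\nu|\,e.\tag{5.2}$$

It follows that $S_\phi(t,\lambda)\le\phi(t)-\phi(t^+)\le\nu\eta e^2(1-(\lambda\nu-1)^2/8)$. Hence

$$S_\phi(t,\lambda)\le-\eta\nu_0^2\lambda e^2\quad\text{if }\lambda\ge\bar\lambda\text{ and }t^+\in U.\tag{5.3}$$

For every $\lambda$, the descent lemma and the bound $|t^+-t|\le\lambda Le/\sigma$ give

$$S_\phi(t,\lambda)\ge-L^3\lambda^2e^2/(2\sigma^2).\tag{5.4}$$

Define

$$\underline R=\frac{2\sigma^2q\beta}{KL^3\bar\lambda},\qquad\overline R=\frac K{\eta\nu_0^2},$$

and fix $A>0$ with $A^2>\max\{\underline R,\overline R\}$.

**Lemma 5.1.** *There is a constant $C_1$, depending only on the scalar map and on $m,\beta,\gamma,s,L$, for which the following holds. Let $N\ge2$, $\Lambda=\exp(C_1\sqrt{\log N})$, $V\ge K$, and $\omega>0$, with*

$$K\gamma\Lambda\omega\le\min\{1,V/N\}.\tag{5.5}$$

*Apply WAA to $f(w,y,t)=f_1(w,y)+\phi(t)$, where $f_1\ge0$ is convex with $L$-Lipschitz gradient. Suppose that, for some $k_0<N$,*

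$$x^{k_0}=(\bar w,\tfrac12+D_V,t),\qquad|t-t_*|=A\omega,\qquad f(x^{k_0})<\phi_0,$$

*and that $\nabla f_1=(0,\omega)$ on $\{\bar w\}\times Y_V$. Then $\lambda_k\le\Lambda$ for $k_0<k\le N$, and $x^N\in\{\bar w\}\times Y_V\times U$.*

*Proof.* Since the values decrease, the last coordinate stays in $U$. At a point of $\{\bar w\}\times Y_V$, a trial leaves $w$ unchanged, and convexity gives

$$S_{f_1}\le q\omega\big(y-u(\lambda\omega,y)\big).\tag{5.6}$$

Equality holds if the trial remains in $Y_V$. Also $S_f=S_{f_1}+S_\phi$.

At iteration $k_0+1$, the right side of (5.6) is at most $\lambda\omega^2/\sigma\le K\lambda\omega^2$. By (5.3) and $A^2>\overline R$, we get $\lambda_{k_0+1}<\bar\lambda$. We take $C_1$ large enough that $\Lambda\ge\bar\lambda$.

We proceed by induction. Let $k_0+2\le k\le N$, and suppose that $\lambda_j\le\Lambda$ for $k_0<j<k$. All trials at iterations $k_0+2,\dots,k$ are then at most $\gamma\Lambda$. By (5.5) and Lemma 3.1(iii), their $y$-coordinates remain in $Y_V$. Lemma 3.1(iv) applies to these trials and to the step accepted at iteration $k_0+1$.

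Write $x^j=(\bar w,y^j,t^j)$ and

$$R_j=\frac{(t^j-t_*)^2}{\omega^2\kappa(y^j)}.$$

Then $R_{k_0}>\underline R$. By (5.2) and Lemma 3.1(iv),

$$R_j\ge\tfrac18(1-\lambda_j\nu)^2R_{j-1}\qquad(k_0<j\le k).\tag{5.7}$$

For $k_0+2\le j\le k$ we also have

$$\lambda_j\ge\bar\lambda\ \Longrightarrow\ R_{j-1}\le\overline R,\tag{5.8}$$

$$R_{j-1}\le\underline R\ \Longrightarrow\ \lambda_j\ge\min\{\gamma\lambda_{j-1},\bar\lambda\}.\tag{5.9}$$

Indeed, (5.8) follows from (5.3) and $S_{f_1}\le K\kappa(y^{j-1})\omega^2\lambda$. For (5.9), combine (5.4) with $S_{f_1}\ge q\kappa(y^{j-1})\omega^2\lambda/K$. This shows that no trial $\lambda\le\bar\lambda/\beta$ is rejected.

We next bound $R_j$ from below. Fix an integer $h\ge1$ with $\gamma^h\lambda_*\ge\bar\lambda$. Given $k_0\le j\le k$, let $j_0\le j$ be the last index with $R_{j_0}>\underline R$. By (2.3) and (5.9), at most $h$ of the steps $\lambda_{j_0+1},\dots,\lambda_j$ are below $\bar\lambda$. The others increase $R$, by (5.7). Using (5.1), we obtain

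$$R_j\ge\underline R\,(\Delta^2/8)^h.\tag{5.10}$$

Suppose now that $\lambda_k\ge\gamma^i\bar\lambda$ for an integer $i\ge0$. By (2.3), $\lambda_{k-l}\ge\gamma^{i-l}\bar\lambda$ for $0\le l\le k$. Since $\lambda_{k_0+1}<\bar\lambda$, we must have $k-i\ge k_0+2$. For $1\le l\le i$, step $k-l$ multiplies $R$ by at least $\gamma^{2(i-l)}$. Thus (5.8) and (5.10) yield

$$\overline R\ge R_{k-1}\ge\underline R\,(\Delta^2/8)^h\gamma^{i(i-1)}.$$

Therefore $i=O(\sqrt{\log N})$, with a constant that does not involve $C_1$. A large enough $C_1$ gives $\lambda_k\le\Lambda$ and completes the induction. The assertion on $x^N$ follows from Lemma 3.1(iii). □

**5.2. The exact exponent.**

**Theorem 5.1.** *Let $m,\beta\in(0,1)$, $\gamma>1$, $s,L>0$, and $\theta'>\theta$. For each of* (E1)–(E4) *there are a dimension depending only on $m,\gamma,\theta'$, a starting point $x^0$, and a constant $B$ with the following property. For every sufficiently large $N$, some convex function $f$ with $L$-Lipschitz gradient has a minimizer $x^*$ on $Q$ with*

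$$f(x^0)-f_*\le B,\qquad\|x^0-x^*\|\le B,$$

*and WAA satisfies*

$$f(x^N)-f_*\ge N^{-\theta'}.$$

*For* (E1), (E2), *and* (E4), *one also has $H(x^*,x^0)\le B$.*

*Proof.* Take $\Lambda=N^{o(1)}$ from Lemma 5.1. Suppose first that $\gamma q>1$. Choose $\rho\in(1/\gamma,q)$ with

$$\theta_\rho:=\log(1/\rho)/\log\gamma<\theta',$$

and fix $\epsilon,n,T,W$ as in section 4.2. The starting point is $x^0=(z^{-W},\frac12)\in I^{n+2}$, which does not depend on $N$. Let $J$ be the least index with $\tau_J\ge K\gamma\Lambda N$. Then $J=\Theta(\log N)$, and

$$P_J=\tfrac a2(\tau_J/\tau_0)^{-\theta_\rho}=N^{-\theta_\rho-o(1)}.\tag{5.11}$$

*Step* 1: *The function $f_1$.* By continuity, choose $V>0$ with $VD_V=\epsilon\tau_JP_J$. By (4.1), $V\ge K$ for large $N$. Put $\omega=V/\tau_J$. Then

$$\omega D_V=\epsilon P_J,\qquad\omega\le4\epsilon P_J\le a_J.\tag{5.12}$$

The choice of $J$, (5.11), and (5.12) imply (5.5) for large $N$.

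Take $y_0=\dots=y_J=\frac12$, $y_{J+1}=\frac12+D_V$, and $Y=[\frac12,y_{J+1}]$. Then $c_j=0$ for $j<J$ and $c_J=-\omega$, so (4.2) holds. To the family $\{0,l_0,\dots,l_J\}$ add

$$\hat l(w,y)=\omega\big(y-\tfrac12-\tfrac14D_V\big).$$

On $\{y=\frac12\}$ this function equals $-\epsilon P_J/4$. Moreover,

$$\omega^2/(2L)\le a_J^2/(2L)\le\epsilon P_J/12.$$

With (4.4) and (4.6), this shows that all the dominations in Lemma 4.2(i) persist. On $\Omega=\{w^{J+1}\}\times Y_V$ we have

$$\tfrac14\epsilon P_J\le\hat l\le\tfrac34\epsilon P_J\le\rho P_J.\tag{5.13}$$

By (4.5), (4.6), and the bound on $\omega^2/(2L)$, the function $\hat l$ dominates on $\Omega$.

Let $f_1$ be given by Lemma 4.1 for the enlarged family. Then $f_1\ge0=f_1(z^*)$, and $f_1=\hat l$ and $\nabla f_1=(0,\omega)$ on $\Omega$. By Lemma 4.2(ii), the steps $\tau_{-W},\dots,\tau_J$ all have slack at least $\epsilon P_J$ for $f_1$ when $N$ is large. For the first $W$ steps, this holds because their slacks are positive and independent of $N$.

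*Step* 2: *The choice of $t_*$.* Let $k_0=W+J+1$, which is less than $N$ for large $N$. Define

$$t^0=\tfrac12,\qquad t^k=u(s\gamma^{k-1}\phi'(t^{k-1}),t^{k-1}),\qquad e_k=|t^k-t_*|.$$

The quantity $\max_{k\le k_0}e_k$ is continuous in $t_*$. It vanishes at $t_*=\frac12$ and is at least $d_0$ at $t_*=\frac12-d_0$. For large $N$ we may therefore choose $t_*$ so that it equals $A\omega<d_0$. Then $t^0,\dots,t^{k_0}\in U$.

We claim that the maximum is attained at $k_0$. Fix an integer $k_1\ge0$ with $s\gamma^{k_1}\ge\bar\lambda$. By (5.1) and (5.2), each of the first $k_1$ steps multiplies $e$ by at least $\Delta/2$. For $i\ge0$, step $k_1+1+i$ multiplies it by at least $\gamma^i$. Thus $e_k$ is nondecreasing for $k_1\le k\le k_0$. For $k<k_1$,

$$e_{k_0}\ge(\Delta/2)^{k_1}\gamma^{(k_0-k_1)(k_0-k_1-1)/2}e_k\ge e_k$$

when $N$ is large, because $k_0=\Theta(\log N)$. Hence $e_{k_0}=A\omega$.

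*Step* 3: *The run.* Let $f(w,y,t)=f_1(w,y)+\phi(t)$. Its gradient is $L$-Lipschitz, and its minimum $0$ is attained at $x^*=(z^*,t_*)$. During the first $k_0$ prescribed steps,

$$S_\phi\ge-\phi(t^k)-|\phi'(t^{k-1})|\,|t^k-t^{k-1}|\ge-3LA^2\omega^2.$$

By (5.12), $3LA^2\omega^2<\epsilon P_J$ for large $N$. Therefore WAA accepts these steps as its first trials and reaches $x^{k_0}=(z^{J+1},t^{k_0})$. Since $f(x^{k_0})\to0$ as $N\to\infty$, Lemma 5.1 applies. By (5.11) and (5.13),

$$f(x^N)-f_*\ge\tfrac14\epsilon P_J\ge N^{-\theta'}$$

for large $N$.

*Step* 4: *The case $\gamma q\le1$.* Now $\theta=1$, and the variable $w$ is not needed. Take

$$V=K,\qquad\omega=1/(\gamma\Lambda N),\qquad t_*=\tfrac12-A\omega,\qquad x^0=(\tfrac12+D_V,\tfrac12).$$

Obtain $f_1$ from the family $\{0,\hat l\}$. For large $N$ we have $\omega D_V/4\ge\omega^2/(2L)$. Hence $\hat l$ dominates on $Y_V$ and $0$ dominates at $\frac12$, so $x^*=(\frac12,t_*)$ is optimal. Lemma 5.1 with $k_0=0$ gives

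$$f(x^N)-f_*\ge\omega D_V/4=N^{-1-o(1)}.$$

In both cases $x^0$ is fixed, while $f(x^0)$ and $x^*$ remain bounded as $N\to\infty$. In (E1), (E2), and (E4), the function $H(\cdot,x^0)$ is continuous on $Q$. A suitable $B$ therefore exists. □

Theorems 2.1 and 5.1 identify $\theta$ as the worst-case exponent of all four methods. For (E1), (E2), and (E4), the uniform $O(k^{-1})$ estimate and the convergence of all runs are each equivalent to $\gamma(1-m)\le1$.

*Remark* 5.1. The dimension of our examples grows as $\theta'\downarrow\theta$, but a polynomial loss already occurs in moderate dimension. For $m=10^{-4}$ and $\gamma=2$, one may take $\rho=0.7$ and $n=21$. This gives the lower bound $N^{-0.52}$ on $\mathbb R^{23}_+$ for large $N$.

*Remark* 5.2. All trials in the first $N$ iterations of these examples are at most $N^{1+o(1)}$. Thus, for any fixed $c>1$, the lower bound persists for large $N$ if the trials are capped at a value of at least $N^c$.
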